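# Random Early Marking Can Collapse under Every Work-Conserving Scheduler

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Random Early Marking (REM) prices each link in proportion to its backlog, with the aim of maximizing aggregate utility. We show that in a lossless network of queues it can miss this aim by an arbitrarily large factor, and that no stepsize or work-conserving scheduler prevents it. For any ε > 0 and any smooth, increasing, strictly concave utility, we construct a feedforward network with at most three links per path, whose sources have scaled copies of that utility. The network starts empty and one source joins after a warm-up. In the long run that source receives less than ε of its optimal rate, and aggregate utility is below what could be achieved with ε times the capacity. With instantaneous price feedback this holds for every stepsize. With constant delays, and with nonnegative aperiodic price averaging common to all links, it holds for every sufficiently small stepsize. The same is true when backlog is divided by any power ν ∈ [0, 1) of link capacity.**

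*Keywords*—**Internet flow control, pricing, optimization flow control, REM, scheduling, queueing networks**

## I. INTRODUCTION

Athuraliya, Lapsley and Low [1] study how to speed up Random Early Marking (REM) [2], a scheme intended to maximize aggregate source utility subject to link capacities. REM descends from a dual gradient algorithm [3] in which each link adjusts its price according to the total rate at which its sources are sending. A link cannot observe that total. REM uses the traffic that actually arrives, which makes the price proportional to the backlog, and [1] reports from [4] that convergence survives this substitution. The purpose of this paper is to show that in a general network it does not, and that the loss has no bound.

One might expect a small stepsize γ to make upstream queues irrelevant, because rates then change slowly. But a price $p$ requires a backlog $p/\gamma$. Queueing times therefore grow exactly as fast as adaptation times, and the two never separate.

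The result has two features. First, it concerns long-run average rates, so the failure is not an oscillation that averages out. Second, a single network defeats *every* work-conserving scheduler, including FIFO, fair queueing, and a central scheduler that knows the utilities and the future. The defect thus lies in the price.

The classical convergence proofs [3], [5] assume that each link sees the source rates. The work closest to ours is that of Andrews and Slivkins [6], who dropped this assumption and showed that a TCP-like rule can oscillate. Their construction uses priority service, and they conjecture an all-FIFO version. Our source rule is different, so we do not decide that conjecture. For backlog pricing we obtain failure under all work-conserving schedulers, with an unbounded loss. Alternating phases also drive the unstable networks of [7], [8], but those rely on cyclic routes and badly chosen priorities. Positive results that account for real queues use other signals, such as backpressure [9], [10] or the number of packets in flight [11].

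Section II gives the model. Section III states and proves the main theorem. Section IV extends it to delays and price averaging. Section V discusses its limits.

## II. OPTIMIZATION MODEL AND REM

Link $l$ has capacity $c_l$. Source $s$ has an ordered path $L(s)$, a peak rate $M_s$ and a utility $U_s$. The problem is

$$\textbf{P:}\qquad \max_{0\le x_s\le M_s}\ \sum_s U_s(x_s)\quad\text{subject to}\quad \sum_{s:\,l\in L(s)}x_s\le c_l\ \text{ for all } l. \tag{1}$$

Write $x^*$ for its solution and $\mathrm{OPT}(c)$ for its value. A network is *feedforward* if its links can be numbered so that every path is increasing.

Fix a *base utility* $U$ on $(0,1]$ that is increasing, strictly concave and continuously differentiable. Normalize it so that $U'(1/2)=1$, and let $U(0)\ge-\infty$ be its limit at zero. Let $D(q)$ maximize $U(x)-qx$ over $[0,1]$. Then $D$ is continuous and nonincreasing, $D(0)=1$, $D(\infty)=0$, and $D(q)-1/2$ has the sign of $1-q$.

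A source of *type* $(M,\pi)$ has peak rate $M$, and its utility and demand are

$$U_s(x)=M\pi\,U(x/M),\qquad D_s(q)=M\,D(q/\pi). \tag{2}$$

A logarithmic $U$ gives weighted proportional fairness with peak rates. The choice $U(x)=-(1-x)^2$ gives the utilities simulated in [1].

Let $b_l$ be the backlog at link $l$, and fix $0\le\nu<1$.

**A1: Backlog pricing**

$$p_l(t)=\frac{\gamma\, b_l(t)}{c_l^{\nu}},\qquad q_s(t)=\sum_{l\in L(s)}p_l(t),\qquad x_s(t)=D_s(q_s(t)). \tag{3}$$

For $\nu=0$ this is REM with exact and instantaneous knowledge of path prices.

Traffic is fluid and is never dropped. Let $b_{sl}\ge0$ be the fluid of source $s$ held at link $l$, so that $b_l=\sum_s b_{sl}$. Let $o_{sl}\ge0$ be the rate at which it is served. Then

$$\dot b_{sl}=i_{sl}-o_{sl},\qquad \sum_s o_{sl}\le c_l,\ \text{ with equality when } b_l>0. \tag{4}$$

Here $i_{sl}$ is $x_s$ at the first link of the path, and is the service rate of $s$ at the preceding link otherwise. A *trajectory* is any solution of (3)–(4) with measurable rates. Nothing further is assumed about how service is divided. The *state* is the vector $(b_{sl})$, and a link is *busy* when $b_l>0$.

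Backlogs are Lipschitz, and statements about derivatives hold almost everywhere. A Lipschitz function has zero derivative almost everywhere on each level set. In particular, an empty link passes each source's traffic unchanged.

## III. COLLAPSE OF REM

Let $\bar x_s(t)$ be the average rate of source $s$ over $[0,t]$.

*Theorem 1:* Fix a base utility $U$, $0\le\nu<1$ and $0<\varepsilon<1$. There are a feedforward network with at most three links per path and utilities of the form (2), a source $X$, and a constant $T_0$ with the following property.

Take any $\gamma>0$. Start with empty buffers and all sources except $X$ active, and switch $X$ on at any time after $T_0/\gamma$. Then on every trajectory, for all sufficiently large $t$,

$$\bar x_X(t)<\varepsilon x_X^*,\qquad \sum_s U_s(\bar x_s(t))<\mathrm{OPT}(\varepsilon c). \tag{5}$$

By concavity, the second bound also applies to the time average of aggregate utility.

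The construction rests on the fact that many slow links can store a long supply of traffic at a negligible price. That traffic is admitted while the next link is empty, and it keeps arriving after the next link has become expensive. Source $X$ crosses two links supplied in this way. A small oscillating flow makes each of them empty in turn, so neither supply ever runs out. The oscillation is generated by REM itself, elsewhere in the network.

The network will contain a link $R$. Multiplying time and backlog by $\gamma c_R^{-\nu}$ leaves rates unchanged and gives

$$p_l=g_lb_l,\qquad g_l=(c_R/c_l)^\nu. \tag{6}$$

This removes $\gamma$, and we use these units for the rest of the section. In the lemmas, $X$ may send at any rate between $0$ and $D_X(q_X)$. This covers its being switched on late.

### A. Reservoirs

A *reservoir* for a link $l$, with parameters $(C,T,H)$, consists of $n$ *feeder* links of capacity $c_F=C/n$. Each feeder $F$ carries one source, with path $(F,l)$ and type $(2Hc_F,\pi)$.

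Given a level $\xi>0$, take $\pi$ so small that $D(\xi/\pi)\le1/(4H)$. Any smaller $\pi$ will also do. Then take $n$ so large that $g_Fc_FT\le\pi$. This is possible because $g_Fc_F=c_R^\nu c_F^{1-\nu}\to0$.

*Lemma 1:* A reservoir has the following properties.

(a) Each of its sources sends at most $c_F/2$ when its path price is at least $\xi$.

(b) If $l$ is empty for a total time of at least $T/H$ during $[0,t]$, then every feeder holds at least $c_F(T-t)$ at time $t$.

(c) The absolute difference between the backlogs of two feeders never increases.

*Proof:* Part (a) follows from the choice of $\pi$.

For (b), a feeder serves at most $c_Ft$ during $[0,t]$. This proves the claim if its backlog ever reaches $c_FT$. Otherwise its source sends at rate at least $Hc_F$ whenever $l$ is empty. The feeder then receives at least $c_FT$, and the claim again follows.

For (c), if $b_F>b_{F'}$ then $F$ is busy and its source faces the higher price. Hence $\dot b_F\le\dot b_{F'}$. ■

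### B. The network

The network consists of the links in Table I, the sources in Table II, and three reservoirs. We call $G_1,G_2$ *gates* and $S_1,S_2$ *shapers*. The network is feedforward.

| Link | Capacity | Reservoir $(C,T,H)$ |
|---|---|---|
| $G_1,G_2$ | $\kappa+40$ | none |
| $S_1,S_2$ | $\kappa$ | none |
| $R$ | $2\kappa+J+1$ | $(J,T_1,H_1)$ |
| $E_1$ | $A+\rho+\eta/4$ | $(A,3T_2,H_2)$ |
| $E_2$ | $A+\rho$ | $(A,3T_2,H_2)$ |

TABLE I. LINKS

| Source | Path | Type |
|---|---|---|
| $K_j$, $j=1,2$ | $G_j,S_j,R$ | $(2\kappa,100)$ |
| $V$ | $G_1,G_2,R$ | $(2,20)$ |
| $Y$ | $E_1,R$ | $(\eta/2,10)$ |
| $X$ | $E_1,E_2$ | $(A,\pi_X)$ |

TABLE II. SOURCES

The constants are chosen in the following order. First set

$$\eta=\min\{D_V(19)-1,\ 1-D_V(21)\}\in(0,1],$$

$$\theta=\min\{D_Y(2)-\eta/4,\ \eta/4-D_Y(19)\}\in(0,\eta/4],$$

$$\Delta=\tfrac1{240},\qquad \xi=\theta\Delta/4,\qquad J=100/\xi,$$

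$$T_1=100+19/\eta,\qquad H_1=T_1/\xi,\qquad T_2=5H_1T_1.$$

Next take $\kappa$ so large that the common demand function $D_K$ of $K_1,K_2$ satisfies

$$D_K(99)\ge\kappa+2J,\qquad D_K(101)\le\kappa-2J. \tag{7}$$

This forces $\kappa\ge2J$. Writing $g=g_{S_j}$ and $g'=g_{G_j}$, we therefore have

$$1\le g'\le g\le3,\qquad g'\ge0.9\,g.$$

Now fix the reservoir of $R$. Put $\delta=\varepsilon/4$, take $A\ge\max\{c_R,4/\delta\}$, and set

$$\rho=\delta A,\qquad H_2=3T_2\rho/\xi,\qquad \pi_X=\frac{g_{E_1}\xi}{2q_\delta},$$

where $D(q_\delta)=\delta/2$. Since $g_{E_1}\le g_{E_2}\le1$,

$$x_X\le\rho/2\quad\text{whenever}\quad b_{E_1}+b_{E_2}\ge\xi/2. \tag{8}$$

Finally fix the reservoirs of $E_1$ and $E_2$. The lemmas below hold for all these choices. In Section III-F we take $A$ large, and then take $\pi$ small in the last two reservoirs.

### C. Invariant bounds

We follow these quantities:

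$$\sigma_j=b_{S_j},\qquad z_j=b_{K_j,G_j}+\sigma_j,$$

$$v_1=b_{V,G_1},\qquad v_2=b_{V,G_1}+b_{V,G_2},\qquad w=b_R+v_2+b_{Y,E_1},$$

$$e_1=b_{E_1},\qquad e_2=b_{E_2}+b_{X,E_1}.$$

Thus $w$ and $e_2$ include the fluid of $V$, $Y$ and $X$ that a scheduler may be withholding upstream. The shapers and feeders deliver at most $c_R-1$ to $R$, so

$$\dot w\le x_V+x_Y-1+\mathbf 1(b_R=0)\le3. \tag{9}$$

*Lemma 2:* Suppose that at time $0$, for $j=1,2$,

$$g'z_j\le101,\quad w\le22,\quad 16v_1\le\sigma_1,\quad 8v_2\le\sigma_2,\quad e_j\le\xi. \tag{10}$$

Then (10) holds at all times, and both shapers are busy almost always. From time $1/\eta$ on, $w\le21.5$ and $e_j\le\xi/2$.

*Proof:* By (8) and $\rho\ge4$, we have $\dot e_1\le-1$ when $e_1\ge\xi/2$. If $e_2>\max\{e_1,\xi/2\}$, then $E_2$ is busy and $\dot e_2\le-\rho/2$. This proves the claims about $e_1$ and $e_2$.

For the rest, work up to the first time at which some $g'z_j$ reaches $102$ or $w$ reaches $23$. We show that (10) holds until then, so that this time is infinite.

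Put $\varphi_j=\sigma_j-\lambda_jv_j$, with $\lambda_1=16$ and $\lambda_2=8$. If $G_j$ is busy and serves $V$ at rate $o$, then

$$\dot\sigma_j\ge40-o,\qquad \dot v_j\le2-o. \tag{11}$$

Hence $\dot\varphi_j\ge40-2\lambda_j>0$.

If $G_1$ is empty and $\varphi_1\le0$, then $\sigma_1=0$ and $q_{K_1}\le23$. By (7), $\dot\varphi_1\ge2J-32>0$. So $\varphi_1$ has positive derivative wherever it is nonpositive. It therefore stays nonnegative, and it is positive almost always.

If $G_2$ is empty and $\varphi_2\le0$, then $\sigma_2\le8v_1\le\sigma_1/2$. Hence $q_{K_2}\le57+23<99$, and the same argument applies to $\varphi_2$.

Both shapers are thus busy almost always, and $\dot z_j=x_{K_j}-\kappa$. This is negative when $g'z_j\ge101$, because $q_{K_j}\ge g'z_j$.

Finally, suppose $w\ge21.5$. Since $v_2\le102/8<13$, link $R$ is busy. Also $q_V\ge v_2+b_R\ge w-\xi\ge21$. By (9), $\dot w\le-\eta/2$, which proves both claims about $w$. ■

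### D. The oscillator

When the reservoir of $R$ runs dry, the price of $R$ falls abruptly and $K_1,K_2$ speed up. The shapers keep this surge away from $R$, and each gate acquires most of the price that $R$ lost. Source $V$ pays both gates, so it slows down. Link $R$ then empties, its reservoir refills, and the cycle repeats.

A cycle starts from a state satisfying (10) and

$$v_2\le\xi,\qquad g\sigma_j\le83\ \ (j=1,2),\qquad b_F\le\zeta\ \text{ for every feeder } F \text{ of } R. \tag{12}$$

Here $\zeta>0$ is a small constant, chosen after the network. We require $\zeta\le\min\{c_F,1/n\}$ for the reservoir of $R$, and we impose one more smallness condition in Step 4 below.

*Lemma 3:* On every trajectory that satisfies (10) and (12) at time $0$, there is a time $t^*\in[1,T_2]$ at which all the inequalities in (10) and (12) are strict. Moreover, $[0,t^*]$ contains an interval of length $\Delta$ on which $x_Y\ge\eta/4+\theta$, and another on which $x_Y\le\eta/4-\theta$.

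*Proof:* In this proof, "feeder" means a feeder of $R$.

*Step 1: the price of $R$ falls.* The quantity $w+\sum_Fb_F$ is initially at most $23$. While $b_R\ge\xi$, Lemma 1(a) bounds its derivative by $2-J/2\le-46/\xi$. Hence $b_R(t_1)\le\xi$ at some time $t_1\le\xi/2$. At that time $v_2\le\xi+2t_1$ and $b_{Y,E_1}\le\xi$. By (9),

$$w(t)\le3\xi+3t\le1\qquad\text{for } t_1\le t\le2\Delta. \tag{13}$$

So $q_Y\le2$ on $[\Delta,2\Delta]$, which is the first required interval.

*Step 2: the reservoir refills.* On $[t_1,2\Delta]$ we have $q_{K_j}\le gz_j+3w\le gz_j+3$. By (7), $\dot z_j\ge2J=200/\xi$ whenever $gz_j\le96$. It follows that $gz_j\ge96$ throughout $[\xi,2\Delta]$.

Since $\dot\sigma_j\le40$, we also have $g\sigma_j\le84$ on this interval. Each gate therefore has price at least

$$g'(z_j-\sigma_j)\ge0.9\cdot12,$$

so $q_V\ge21$. By (9), $\dot w\le-\eta/2+\mathbf 1(b_R=0)$ on $[\xi,2\Delta]$.

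Now $w\ge0$, and $w(\xi)\le6\xi$ by (13). Hence $R$ is empty for a total time of at least

$$\eta\Delta/2-6\xi\ \ge\ \xi\ =\ T_1/H_1.$$

Let $t_2$ be the first time after $2\Delta$ at which a feeder is empty. Lemma 1(b) gives $t_2\ge T_1$.

*Step 3: the gates clear and the price of $R$ recovers.* We work on $[2\Delta,t_2]$. There the shapers and feeders deliver exactly $c_R-1$, so $\dot b_R\ge-1$.

Choose $u\in(99,100)$ with $D_K(u)=\kappa+4$, and put

$$m_j=g(\sigma_j-v_j)+b_R,\qquad\text{so that}\qquad 0\le m_j\le q_{K_j}.$$

If $G_1$ is busy, (11) gives $\dot m_1\ge38g-1$. If $G_1$ is empty and $m_1\le u$, then $q_{K_1}=m_1$ and $\dot m_1\ge4g-1\ge3$. Within $34$ time units, therefore, $m_1$ reaches $u$, and it does not fall below $u$ again.

The input to $G_1$ is then at most $\kappa+6$, and its backlog is at most $z_1+v_2\le114$. It empties within $4$ more time units and stays empty. From then on $V$ passes through $G_1$ unchanged, and the same argument clears $G_2$ within another $38$ time units.

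With both gates empty, $\dot b_R\ge D_V(b_R)-1$. Within a further time $19/\eta$ we have $b_R\ge19$, and this persists. After that, (7) gives $\dot\sigma_j\le-2J$ whenever $g\sigma_j\ge82$, so one more time unit brings $g\sigma_j$ down to at most $82$. Also $g\sigma_j=m_j-b_R\ge77$.

Adding up these times and using Lemma 2, we find that throughout $[T_1-1,t_2]$

$$b_{G_j}=0,\quad 77\le g\sigma_j\le82,\quad b_R\ge19,\quad w\le21.5,\quad e_j\le\xi/2. \tag{14}$$

In particular $q_Y\ge19$ on $[T_1-1,T_1]$, which supplies the second required interval.

*Step 4: the reservoir runs dry.* At time $T_1$ a feeder holds at most $c_F(1+2H_1T_1)$. By (14) and Lemma 1(a), it then drains at rate at least $c_F/2$. Thus $t_2\le T_1+2+4H_1T_1$.

By Lemma 1(c), every feeder holds at most $\zeta$ at time $t_2$. By (14), all other inequalities in (10) and (12) hold at $t_2$ with positive margins that do not depend on $\zeta$. Backlogs have a Lipschitz constant that depends only on the network. For small enough $\zeta$, these inequalities therefore remain strict, and $b_R\ge\xi$, until

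$$t^*=t_2+2\zeta/c_F\le T_2.$$

By Lemma 1(a), all feeders are empty at $t^*$. ■

The empty state satisfies (10) and (12). Repeated use of Lemma 3 shows that $x_Y$ oscillates forever, even if all sources start together.

### E. The starved source

Let $\mathcal R$ be the compact set of states that satisfy (10), (12) and

$$b_F\ge c_FT_2,\qquad p_F\le2\xi\qquad\text{for every feeder } F \text{ of } E_1 \text{ or } E_2. \tag{15}$$

*Lemma 4:* Suppose a trajectory starts in $\mathcal R$, or starts empty with $X$ silent on $[0,T_2]$. Then at some $t^*\in[1,T_2]$ all the inequalities in (10), (12) and (15) are strict, and

$$\int_0^{t^*}x_X\,dt<\tfrac32\,\rho\,t^*. \tag{16}$$

*Proof:* Take $t^*$ from Lemma 3. We first prove (16), and show that each of $E_1,E_2$ is empty for a total time of at least $\xi/\rho$ during $[0,t^*]$. From the empty start this is immediate, because both links stay empty while $X$ is silent.

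From a state in $\mathcal R$, every feeder of $E_1$ and $E_2$ is busy on $[0,T_2)$. Each reservoir then delivers exactly $A$. With $r=\rho+\eta/4\le2\rho$, equation (4) gives

$$0\le\dot e_1-(x_X+x_Y-r)\le r\,\mathbf 1(b_{E_1}=0),$$

$$0\le\dot e_2-(x_X-\rho)\le\rho\,\mathbf 1(b_{E_2}=0).$$

The second line gives $\int_0^{t^*}x_X\,dt\le\rho t^*+\xi$, which proves (16). Subtracting the two lines eliminates $x_X$:

$$-\rho\,\mathbf 1(b_{E_2}=0)\ \le\ \dot e_1-\dot e_2-(x_Y-\eta/4)\ \le\ 2\rho\,\mathbf 1(b_{E_1}=0). \tag{17}$$

Over any interval, $e_1-e_2$ changes by at most $2\xi$. The integral of $x_Y-\eta/4$ is at least $\theta\Delta=4\xi$ over the first interval of Lemma 3, and at most $-4\xi$ over the second. By (17), $E_2$ is empty for a time of at least $\xi/\rho$ in the first interval. The same holds for $E_1$ in the second.

Since $\xi/\rho=3T_2/H_2$, Lemma 1(b) now gives $b_F(t^*)\ge2c_FT_2$ for every feeder of $E_1$ and $E_2$. By Lemma 1(a), $p_F$ strictly decreases whenever it is at least $\xi$, so $p_F(t^*)<2\xi$. ■

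### F. Proof of Theorem 1

Take $T_0=c_R^\nu T_2$ and apply Lemma 4 repeatedly. Time divides into cycles of length between $1$ and $T_2$, each satisfying (16). Since $x_X\le A$, for all large $t$

$$\bar x_X(t)<2\rho=\varepsilon A/2. \tag{18}$$

It remains to compare utilities. Define an allocation $x^\circ$ by

$$x^\circ_X=A,\qquad x^\circ_V=1/2,\qquad x^\circ_Y=\eta/4,\qquad x^\circ_{K_j}=\kappa,$$

with rate $c_F$ for each source in the reservoir of $R$, and rate $\delta c_F$ for each source in the other two reservoirs. By Table I it is feasible. Let

$$\mathcal E=\sum_{s\ne X}\big[U_s(M_s)-U_s(\varepsilon x^\circ_s)\big].$$

The reservoirs of $E_1$ and $E_2$ contribute

$$4H_2A\pi\,\big[U(1)-U\big(\varepsilon\delta/(2H_2)\big)\big]$$

to $\mathcal E$, whatever their number of feeders. The remaining terms are finite and do not depend on $A$. On the other hand, $A\pi_X$ grows like $A^{1-\nu}$. Taking $A$ large and then $\pi$ small, we obtain

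$$\mathcal E<A\pi_X\min\{U(\varepsilon)-U(\varepsilon/2),\ U(1)-U(1/2)\}. \tag{19}$$

By (19), every allocation with $x_X\le A/2$ has lower utility than $x^\circ$. Hence $x^*_X>A/2$, and (18) gives the first part of (5).

For the second part, (18) and (19) give

$$\sum_sU_s(\bar x_s(t))\le A\pi_XU(\varepsilon/2)+\sum_{s\ne X}U_s(M_s)<\sum_sU_s(\varepsilon x^\circ_s)\le\mathrm{OPT}(\varepsilon c).\qquad ■$$

## IV. FEEDBACK DELAYS AND ENHANCED REM

We now return to the discrete time setting of [1], in the original units. In period $t$, link $l$ receives $\hat x^l(t)$ and serves $\min\{c_l,\,b_l(t)+\hat x^l(t)\}$, chosen arbitrarily from the fluid present. Traffic takes a constant number of periods to reach each link from the previous link or from its source. The price of link $l$ reaches source $s$ after a constant delay $\tau_{ls}$.

**A2: REM with price averaging**

*Link $l$:* With $\gamma_l=\gamma/c_l^\nu$ and zero initial prices, set

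$$p_l(t+1)=\Big[\sum_{\tau=0}^{d}\mu(\tau)\,p_l(t-\tau)+\gamma_l\big(\hat x^l(t)-c_l\big)\Big]^+. \tag{20}$$

*Source $s$:* Send at rate $D_s(\hat q_s(t))$, where the estimate $\hat q_s(t)\ge0$ is within $\beta$ of $\sum_{l\in L(s)}p_l(t-\tau_{ls})$.

The weights $\mu(\tau)$ are nonnegative, sum to one, and are the same at every link. We assume they are aperiodic, meaning that $\gcd\{\tau+1:\mu(\tau)>0\}=1$. The choice $\mu(0)=1$ gives $p_l=\gamma_lb_l$. Put $\bar m=1+\sum_\tau\tau\mu(\tau)$.

*Theorem 2:* Take the network of Theorem 1, any constant delays, and any such weights. There are $\gamma_0,\beta_0>0$ with the following property. Suppose $0<\gamma\le\gamma_0$ and $\beta\le\beta_0$, the network starts empty, and $X$ is switched on after time $\bar mT_0/\gamma$. Then under A2, with any work-conserving scheduler, (5) holds for all sufficiently large $t$.

*Proof:* We first show that averaging only rescales the stepsize. Drop the index $l$, and put

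$$\bar\mu_k=\sum_{\tau\ge k}\mu(\tau),\qquad Q(t)=\sum_{k=0}^d\bar\mu_k\,p(t-k).$$

Arrivals per period are bounded, so (20) gives, uniformly in $t$,

$$Q(t+1)-Q(t)=p(t+1)-\sum_\tau\mu(\tau)p(t-\tau)=O(\gamma).$$

By aperiodicity, the polynomial

$$\sum_k\bar\mu_kz^k=\frac{1-\sum_\tau\mu(\tau)z^{\tau+1}}{1-z}$$

has no zero in the closed unit disc. Its reciprocal therefore has absolutely summable coefficients. Hence $p(t+1)-p(t)=O(\gamma)$, and $|Q-\bar mp|\le C\gamma$ for a constant $C$.

The increment of $Q$ is at least $\gamma_l(\hat x^l-c_l)$, with equality unless $p(t+1)=0$. In the latter case $Q(t+1)\le C\gamma$. Comparing with $b(t+1)=[b(t)+\hat x^l(t)-c_l]^+$, induction gives $0\le Q-\gamma_lb\le C\gamma$. Thus, uniformly in $t$,

$$p_l(t)=\gamma_lb_l(t)/\bar m+O(\gamma). \tag{21}$$

The rest is a fluid limit argument of the standard kind [12]. Multiply time and volume by $\gamma/(\bar mc_R^\nu)$, and interpolate linearly. Cumulative flows are uniformly Lipschitz, and the fluid in transit is $O(\gamma)$. By (21), each source's estimate is within $O(\gamma)+\beta$ of the path price given by (6).

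Take any sequence of segments of runs, of scaled length $T_2$, with $\gamma,\beta\to0$. Suppose each starts in $\mathcal R$, or is an initial segment with $X$ silent. By the Arzelà–Ascoli theorem, a subsequence of their backlogs and cumulative flows converges uniformly.

The limit obeys the source rules, because demands are continuous. For $X$ only the upper bound by its demand is needed. The limit is work-conserving, because a positive limiting backlog on a compact interval forces full service there far enough along the subsequence. So Lemma 4 applies to the limit.

All the conclusions of Lemma 4 are strict inequalities, so they hold far enough along the subsequence. It follows by contradiction that, for small $\gamma$ and $\beta$, every such segment is in $\mathcal R$ at some $t^*\in[1,T_2]$ satisfying (16). Repeating this gives (18), and hence (5). ■

## V. CONCLUSION

Backlog pricing has no worst-case guarantee on aggregate utility, even in feedforward networks with three links per path. Neither a smaller stepsize nor a better work-conserving scheduler supplies one. The reason is that a link's backlog may be sustained by traffic admitted long ago at a much lower price. Any convergence theorem for measured input rates therefore needs hypotheses beyond work conservation and a small stepsize.

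We close with the limits of the result. The construction uses widely separated and closely tuned parameters, and it does not indicate how often the effect occurs in practice. It shows a failure of global convergence, and makes no claim that the optimum is locally unstable. Buffers are lossless, feedback delays do not grow with the queues, and estimation errors are bounded. The link-dependent weights of [1], virtual queues [13], and the later form of REM that integrates the backlog [14] are not covered.

The main open case is $\nu=1$, where price is proportional to queueing delay. Our proof uses $\nu<1$ twice: to store a long supply of traffic cheaply, and to make the utility of $X$ dominate. Whether some work-conserving scheduler makes delay pricing efficient in every network is not settled here.
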